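# OPTIMAL TRADE-OFF BOUNDS FOR PROPER EFFICIENCY AND HELLY NUMBERS

Claude

*Autonomous unpublished manuscript*

Research Report, January 2027

**Abstract:** Geoffrion's proper efficiency requires a bound $K$ on the trade-offs between the criteria. We ask how small $K$ can be prescribed without losing the existence of solutions. For $\ell$ criteria, convex domination cones yield $K=\ell-1$ and cannot yield less. We show that, for convex criteria on a compact feasible set with Helly number $h\geq2$, the bound $K=h-1$ suffices for any number of criteria. For convex problems with $n$ integer and $d$ continuous variables, the optimal bound is $\min\{\ell-1,\,2^n(d+1)-1\}$. For these problems, we also determine exactly how well the solutions with a given bound dominate the feasible points. As a consequence, Geoffrion's properly efficient points exist and are dense in the efficient point set even for infinitely many convex criteria.

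**Keywords:** Vector optimization; proper efficiency; trade-off bounds; nonconvex domination sets; Helly number

**Mathematics Subject Classification (2020):** 90C29, 52A35, 90C11

## 1. Introduction

We study the multicriteria problem

$$\min_{x\in S} f(x),\tag{VOP}$$

where $S\subseteq\mathbb R^N$ is nonempty and compact, $f:\mathbb R^N\to\mathbb R^\ell$ is continuous, and $\ell\ge2$. Put $F:=f(S)$. The efficient points of $F$ with regard to (w.r.t.) a set $D$ form the set

$$\operatorname{Min}(F,D):=\{y\in F\mid F\cap(y-D)\subseteq\{y\}\}.$$

Weidner [14, Section 4] described the set $\operatorname{GMin}(F)$ of properly efficient points in the sense of Geoffrion [6] by

$$\operatorname{GMin}(F)=\bigcup_{K>0}\operatorname{Min}(F,D^K),\qquad D^K:=\bigcup_{i=1}^{\ell}\{v\in\mathbb R^\ell\mid v_i>0,\ v_i+Kv_j>0\ \ \forall j\ne i\}.$$

At a point of $\operatorname{Min}(F,D^K)$, no criterion can be improved by more than $K$ times the largest resulting loss. Weidner also proved that $D^K\cup\{0\}$ is never convex for $\ell\geq3$. Her existence results pass through convex cones and leave $K$ unspecified. Proper efficiency with a preset bound has been studied by Shukla et al. [12] and Braun et al. [3].

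This leads to the question of the present report: *for which $K$ is $\operatorname{Min}(F,D^K)$ guaranteed to be nonempty?*

Geoffrion's weighted sum argument gives $K=\ell-1$, and we know of no smaller general bound. For $K<\ell-1$, the convex hull of $D^K$ is the whole space. Dominance w.r.t. $D^K$ can then have cycles, even for convex problems in two variables. Nevertheless, we will see that every convex problem in $d$ variables has a solution with $K=d$, however large $\ell$ is. More generally, the bound is governed by the Helly number of $S$.

That $d+1$ convex criteria suffice to certify weak efficiency in $\mathbb R^d$ is known, see Ward [13] and Ehrgott and Nickel [4]. This does not bound the trade-offs with the remaining criteria. Closer in spirit are Greenberg's theorem [7] on equilibria for majorities exceeding $d/(d+1)$ and Karasev's topological central point theorem [10].

Section 2 collects the tools. In Section 3, we prove an intersection theorem for minimizers of weighted sums. Section 4 contains the trade-off bounds and the proof of their optimality. Infinitely many criteria are treated in Section 5.

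## 2. Preliminaries

We write $\operatorname{conv}$, $\operatorname{cl}$, $\operatorname{int}$, $\operatorname{ri}$ and $\operatorname{rbd}$ for convex hull, closure, interior, relative interior and relative boundary. The unit vectors are $e^i$, and $\mathbf 1:=(1,\dots,1)^T$. Further, $\Delta_r:=\{w\in\mathbb R^r_+\mid \sum_i w_i=1\}$, and $\mathcal H^k$ is the $k$-dimensional Hausdorff measure. Convex functions are always finite-valued on $\mathbb R^N$, hence continuous.

Let $\max v$ and $\min v$ be the largest and the smallest component of $v$. For $K>0$,

$$D^K=\{v\mid \max v+K\min v>0\},\qquad \operatorname{cl}D^K=\{v\mid \max v+K\min v\ge0\}.$$

These sets decrease as $K$ grows. For $y\in F$,

$$y\in\operatorname{Min}(F,D^K)\iff \max(y-y')\le K\max(y'-y)\quad\forall y'\in F.\tag{2.1}$$

**Definition 1.** The Helly number $h(S)$ of a nonempty set $S\subseteq\mathbb R^N$ is the smallest integer $h$ with the following property: whenever finitely many convex sets have no common point in $S$, some $h$ or fewer of them have no common point in $S$. If there is no such integer, $h(S):=\infty$.

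If $C$ is convex and meets $M$, then $h(M\cap C)\le h(M)$, as one sees by intersecting the given convex sets with $C$. By Hoffman [8] and by Averkov and Weismantel [2, Theorem 1.1],

$$h(\mathbb Z^n\times\mathbb R^d)=2^n(d+1).\tag{2.2}$$

We will work with the assumption

**(H$_m$):** $m$ is a positive integer, and $S\subseteq\mathbb R^N$ is a nonempty compact set with $h(S)\le m+1$.

**Lemma 1.** *Assume that $E\subseteq\mathbb R^r$ is compact, that $\mathcal H^{m+1}(E)=0$, and that $U_1,\dots,U_r$ are relatively open sets covering $E$. Then there is a continuous map $\lambda:E\to\Delta_r$ such that each $\lambda(y)$ has at most $m+1$ positive components, and $\lambda_i(y)>0$ implies $y\in U_i$.*

*Proof.* By Szpilrajn's theorem, $E$ has topological dimension at most $m$ [9, Chapter VII]. Thus the cover has a finite open refinement in which each point lies in at most $m+1$ members [9, Chapter V]. Assign each member to some $U_i$ containing it, unite the members assigned to the same index, and take a subordinate partition of unity. ∎

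## 3. Weighted Sums and the Helly Number

The first lemma produces point configurations of the kind used by Hoffman [8] to describe Helly numbers. The set $P$ in it is needed only for the induction.

**Lemma 2.** *Let $X\subseteq\mathbb R^N$ be nonempty and compact, $P\subseteq\mathbb R^N\setminus X$ finite and possibly empty, and $W$ a compact convex set of dimension $k$. Assume that $\varphi:W\times\mathbb R^N\to\mathbb R$ is continuous, affine in the first variable, strictly convex in the second, and zero on $W\times P$. Suppose that*

$$Z:=\{w\in W\mid \varphi(w,x)\ge0\ \ \forall x\in X\}$$

*is nonempty and contained in $\operatorname{ri}W$. Then there exist $x^0,\dots,x^k\in X$ with*

$$X\cap\bigcap_{i=0}^k\operatorname{conv}\big(P\cup\{x^j\mid j\ne i\}\big)=\emptyset.\tag{3.1}$$

*Proof.* Fix $w^0\in Z$. By strict convexity, $\varphi(w^0,\cdot)<0$ on $(\operatorname{conv}P)\setminus P$. Hence $X\cap\operatorname{conv}P=\emptyset$, which is the assertion for $k=0$. Assume now that $k\geq1$ and that the lemma holds for $k-1$.

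The function $\psi(w):=\min_{x\in X}\varphi(w,x)$ is continuous, and it is negative on the compact set $\operatorname{rbd}W$. Let $\rho(x)$ be the distance from $x$ to $\operatorname{conv}P$, with $\rho\equiv1$ if $P=\emptyset$. For small $\epsilon>0$, the function $\varphi+\epsilon\rho$ still satisfies all assumptions. We may therefore suppose that $\psi(w^0)>0$.

Consider the compact set

$$A:=\{x\in X\mid \varphi(w,x)=0\text{ for some }w\in Z\}.$$

Take any $w\in\operatorname{rbd}W$. Then $\psi$ has a zero $\bar w$ strictly between $w^0$ and $w$. We have $\bar w\in Z$, and a minimizer $a$ of $\varphi(\bar w,\cdot)$ on $X$ belongs to $A$. From $\varphi(w^0,a)>0=\varphi(\bar w,a)$, we get $\varphi(w,a)<0$. By compactness, there is a nonempty finite set $B_0\subseteq A$ such that

$$\min_{a\in B_0}\varphi(w,a)<0\qquad\forall w\in\operatorname{rbd}W.\tag{3.2}$$

The compact convex set $\operatorname{conv}(P\cup A)$ differs from $\operatorname{conv}P$. It therefore has an extreme point $p\in A$. Choose $w'\in Z$ with $\varphi(w',p)=0$, and put

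$$W':=\{w\in W\mid\varphi(w,p)=0\}.$$

Since $\varphi(w^0,p)>0$, this is a hyperplane section of $W$ through $w'\in\operatorname{ri}W$. Hence $\dim W'=k-1$ and $\operatorname{rbd}W'\subseteq\operatorname{rbd}W$.

The set $B:=B_0\setminus\{p\}$ is nonempty. Otherwise, $\varphi(\cdot,p)$ would be negative on $\operatorname{rbd}W$ by (3.2), and thus on $W$. Define

$$X':=X\cap\operatorname{conv}(P\cup B),\qquad P':=P\cup\{p\}.$$

Because $p$ is extreme, $p\notin X'$. Moreover, $\varphi$ vanishes on $W'\times P'$, and $\varphi(w',\cdot)\geq0$ on $X'$. For each $w\in\operatorname{rbd}W'$, (3.2) shows that $\varphi(w,\cdot)$ is negative somewhere on $B\subseteq X'$. So the induction hypothesis applies to $X',P',W'$ and yields points $x^0,\dots,x^{k-1}\in X'$.

Put $x^k:=p$. A point of $X$ that lies in the hull with index $i=k$ in (3.1) belongs to $X'$. By the induction hypothesis, it is missing from one of the hulls with index $i<k$. ∎

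For the rest of this section, let $g:\mathbb R^N\to\mathbb R^r$ have convex components. For $y$ in the compact set $G:=\operatorname{conv}g(S)$, consider the closed convex cone

$$\mathcal N(y):=\{w\in\mathbb R^r\mid w^Ty\le w^Ty'\ \ \forall y'\in G\}.$$

**Proposition 1.** *Assume* (H$_m$). *Then $E:=\{y\in G\mid \mathcal N(y)\cap\operatorname{int}\mathbb R^r_+\neq\emptyset\}$ satisfies $\mathcal H^{m+1}(E)=0$.*

*Proof.* We may assume $r>m$. We first show that

$$\dim \mathcal N(y)\ge r-m\qquad\forall y\in E.\tag{3.3}$$

Suppose that this fails for some $y\in E$, and take $w^0\in \mathcal N(y)\cap\operatorname{int}\mathbb R^r_+$. There is a closed ball $W$ of dimension $m+1$ with centre $w^0$ that lies in $(w^0+\mathcal N(y)^\perp)\cap\mathbb R^r_+$. Then $W\cap \mathcal N(y)=\{w^0\}$. Hence

$$\min_{x\in S}w^T(g(x)-y)=\min_{y'\in G}w^T(y'-y)$$

is zero for $w=w^0$ and negative for all other $w\in W$.

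For small $\epsilon>0$, Lemma 2 thus applies to $X=S$, $P=\emptyset$ and

$$\varphi(w,x):=w^T(g(x)-y)+\epsilon\|x\|_2^2.$$

It gives $x^0,\dots,x^{m+1}\in S$ such that the $m+2$ sets $\operatorname{conv}\{x^j\mid j\neq i\}$ have no common point in $S$. If the set with index $i$ is omitted, the others contain $x^i$. This contradicts $h(S)\le m+1$ and proves (3.3).

The remaining argument is the classical one for singular points of convex bodies, cf. Anderson and Klee [1]. The Euclidean projection $\pi$ onto $G$ is Lipschitz continuous and maps $y-\mathcal N(y)$ to $y$. For $y\in E$, (3.3) shows that the projection of the convex set $y-\mathcal N(y)$ onto suitable $r-m$ coordinates has interior points. So $y-\mathcal N(y)$ meets one of the countably many $m$-dimensional affine subspaces obtained by fixing $r-m$ coordinates at rational values. The images of these subspaces under $\pi$ cover $E$, and each of them is $\mathcal H^{m+1}$-null. ∎

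**Theorem 1.** *Assume* (H$_m$). *Let $\theta_1,\dots,\theta_r>0$ satisfy $\sum_{i\in I}\theta_i\le1$ for each index set $I$ with $|I|\le m+1$. Then there exists $\bar x\in S$ such that, for each $i\in\{1,\dots,r\}$, $\bar x$ minimizes $w^Tg$ on $S$ for some $w\in\Delta_r$ with $w_i\ge\theta_i$.*

*Proof.* For $\delta\in[0,1)$, the sets

$$G_i^\delta:=\{y\in G\mid \exists w\in \mathcal N(y)\cap\Delta_r:\ w_i\ge(1-\delta)\theta_i\}$$

are compact, and they decrease to $G_i^0$ as $\delta\downarrow0$.

It suffices to find $y\in\bigcap_iG_i^0$. Indeed, write $y$ as a convex combination of points of $g(S)$, and let $g(\bar x)$ have a positive coefficient in it. Then $\mathcal N(y)\subseteq \mathcal N(g(\bar x))$, which gives the assertion. By compactness, we only have to prove $\bigcap_iG_i^\delta\ne\emptyset$ for each $\delta\in(0,1)$.

Suppose that, for some such $\delta$, the sets $U_i:=G\setminus G_i^\delta$ cover $G$. Put

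$$\Delta^\delta:=(1-\delta)\Delta_r+\tfrac\delta r\mathbf 1,\qquad \Gamma(w):=\{y\in G\mid w\in \mathcal N(y)\}.$$

Then $E^\delta:=\bigcup_{w\in\Delta^\delta}\Gamma(w)$ is a compact subset of $E$. By Proposition 1, we can choose $\lambda:E^\delta\to\Delta_r$ according to Lemma 1 for the sets $U_i\cap E^\delta$. Extend it to a continuous map $\lambda:G\to\Delta_r$ by Tietze's theorem and projection onto $\Delta_r$.

The correspondence

$$(w,y)\mapsto\big\{(1-\delta)\lambda(y)+\tfrac\delta r\mathbf 1\big\}\times\Gamma(w)$$

on the compact convex set $\Delta^\delta\times G$ has a closed graph and nonempty convex values. By Kakutani's theorem, it has a fixed point $(w,y)$. Then $y\in E^\delta$ and $w\in \mathcal N(y)\cap\Delta_r$.

The set $I:=\{i\mid\lambda_i(y)>0\}$ has at most $m+1$ elements. For $i\in I$, we have $y\in U_i$, and so

$$(1-\delta)\lambda_i(y)\le w_i<(1-\delta)\theta_i.$$

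Summation gives $1<\sum_{i\in I}\theta_i$, a contradiction. ∎

**Remark 1.** Combining a partition of unity of low order with a fixed point or degree argument is a classical device from the theory of Alexandrov widths, see [10, Section 6]. Proposition 1 makes it available for all sets with finite Helly number, including disconnected ones.

## 4. Trade-off Bounds for Finitely Many Criteria

We first record what convex cones can achieve. The next statement is a quantitative form of arguments in [6] and [14], and we claim no novelty for it.

**Proposition 2.**

*(a) If $F\subseteq\mathbb R^\ell$ is compact, $K\ge\ell-1$ and $L:=\frac{K+1}{\ell-1}-1$, then $F\subseteq\operatorname{Min}(F,D^K)+\operatorname{cl}D^L$.*

*(b) If $0<K<\ell-1$, then $\operatorname{conv}D^K=\mathbb R^\ell$.*

*Proof.* (a) Put $p:=K+2-\ell\geq1$ and $\sigma(v):=(p-1)\min v+\sum_jv_j$. The set $\{\sigma\geq0\}$ is Weidner's cone $C^p$. The function $\sigma$ is superadditive, and

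$$\max v+K\min v\le\sigma(v)\le(\ell-1)(\max v+L\min v).$$

For $z\in F$, let $y$ maximize $\sigma(z-\cdot)$ on $F$. Then $\sigma(z-y)\ge0$, so $z-y\in\operatorname{cl}D^L$. For $y'\in F$, we have $\sigma(y-y')\le\sigma(z-y')-\sigma(z-y)\le0$, so $y-y'\notin D^K$.

(b) The vectors $\ell e^i-\mathbf 1$ lie in $D^K$ and have sum zero. Thus $\operatorname{conv}D^K$ contains $0$. It is also open and invariant under positive scaling. ∎

For convex criteria, $\ell-1$ can be replaced by $m$.

**Theorem 2.** *Assume* (H$_m$) *and that $f_1,\dots,f_\ell$ are convex. Let $K\ge m$ and $L:=\frac{K+1}{m}-1$. Then*

$$F\subseteq\operatorname{Min}(F,D^K)+\operatorname{cl}D^L.\tag{4.1}$$

*In particular, $\operatorname{Min}(F,D^m)\neq\emptyset$.*

Inclusion (4.1) says that one can move from any feasible point to a point with trade-off bound $K$ in such a way that the largest gain is at least $L$ times the largest loss.

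*Proof.* Fix $z=f(x^z)\in F$. We add a Tchebycheff criterion and define

$$g_i:=f_i-z_i\quad(i=1,\dots,\ell),\qquad g_0:=\max\{g_1,\dots,g_\ell\}.$$

Put $\theta_1=\dots=\theta_\ell:=\theta:=\frac1{K+1}$ and $\theta_0:=1-m\theta$. Since $K\ge m$, we have $\theta_0\geq\theta$. Hence any $m+1$ or fewer of these numbers have sum at most $1$. Choose $\bar x$ by Theorem 1 for $g=(g_0,\dots,g_\ell)$, and put $y:=f(\bar x)$.

Let $y'=f(x')\in F$ and $a:=\max(y'-y)$. Then $g_j(x')-g_j(\bar x)\le a$ for all $j\in\{0,\dots,\ell\}$. For $i\geq1$, the weight vector with $w_i\ge\theta$ yields

$$0\le w^T(g(x')-g(\bar x))\le\theta(y_i'-y_i)+(1-\theta)a.$$

Thus $y_i-y_i'\le Ka$. By (2.1), $y\in\operatorname{Min}(F,D^K)$.

Now use the weight vector with $w_0\ge\theta_0$. Since $g(x^z)=0$ and $g_j(\bar x)\ge\min(y-z)$ for all $j$,

$$0\ge w^Tg(\bar x)\ge\theta_0\max(y-z)+(1-\theta_0)\min(y-z).$$

Because $\theta_0/(1-\theta_0)=L$, this means $\max(z-y)+L\min(z-y)\ge0$. ∎

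**Remark 2.** For affine criteria on $\mathbb R^d$, the statement $\operatorname{Min}(F,D^d)\ne\emptyset$ also follows from the Minkowski–Radon inequality for centroids. One minimizes the linear function given by the centroid of the convex hull of the gradients. Example 2 will show that, for convex criteria, there need not be any strictly $D^K$-monotone functional to minimize.

Let $n,d\geq0$ be integers with $n+d\geq1$. We call (VOP) a *convex problem of type $(n,d,\ell)$* if $f_1,\dots,f_\ell$ are convex and $S=C\cap(\mathbb Z^n\times\mathbb R^d)\ne\emptyset$ for a compact convex set $C$.

**Example 1.** Let $k$ be an integer with $1\le k\le2^n(d+1)-1$, and let $R\ge k$. In $\mathbb R^{k+1}$, put

$$v^i:=(R+1)e^i-\mathbf 1,\qquad y^0:=0,\qquad y^i:=y^{i-1}-v^i\qquad(i=1,\dots,k).$$

Split $y^0,\dots,y^k$ into at most $2^n$ blocks, each consisting of at most $d+1$ consecutive points. Let $F$ be the union of the convex hulls of the blocks.

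This set arises from a convex problem of type $(n,d,k+1)$. To see this, let $\Sigma\subseteq\mathbb R^d$ be a $d$-simplex and $S:=\{0,1\}^n\times\Sigma$. Assign a block to each $b\in\{0,1\}^n$ so that all blocks are used. Let $a^b$ be an affine map sending the vertices of $\Sigma$ onto the points of that block. Define

$$f_j(\beta,\xi):=\max_{b\in\{0,1\}^n}\Big(a^b_j(\xi)-c\sum_{s:\,b_s=0}\beta_s-c\sum_{s:\,b_s=1}(1-\beta_s)\Big).$$

These functions are convex, and they are affine if $n=0$. For large $c$, we have $f(b,\xi)=a^b(\xi)$ on $S$, hence $f(S)=F$.

For each $y\in F\setminus\{y^k\}$, there are $i$ and $t>0$ with $y-tv^i\in F$. If $y$ is the last point $y^{i-1}$ of a block, take $t=1$. Otherwise, $y$ is a convex combination of a block in which some point $y^{i-1}$ other than the last has a coefficient $t>0$, and we shift this coefficient to $y^i$. Since $v^i\in D^K$ for $K<R$, we obtain

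$$\operatorname{Min}(F,D^K)\subseteq\{y^k\}\qquad\forall K\in(0,R).\tag{4.2}$$

Moreover,

$$y^0-y^k=(R+1-k,\dots,R+1-k,-k)^T.\tag{4.3}$$

**Theorem 3.** *Let $K,L>0$ and $k:=\min\{\ell-1,\ 2^n(d+1)-1\}$.*

*(a) $\operatorname{Min}(F,D^K)\ne\emptyset$ holds for all convex problems of type $(n,d,\ell)$ if and only if $K\ge k$.*

*(b) $F\subseteq\operatorname{Min}(F,D^K)+\operatorname{cl}D^L$ holds for all convex problems of type $(n,d,\ell)$ if and only if $K\geq k$ and $K+1\ge k(L+1)$.*

*Proof.* The conditions are sufficient by Proposition 2(a), Theorem 2 and (2.2).

For their necessity, we use Example 1. If $\ell>k+1$, we repeat one criterion, which changes neither maxima nor minima of components.

If $K<k$, take $R=k$. By (4.3), $y^k-y^0=(-1,\dots,-1,k)^T\in D^K$. Together with (4.2), this gives $\operatorname{Min}(F,D^K)=\emptyset$.

If $K\ge k$ and $K+1<k(L+1)$, take $R>K$ with $R+1<k(L+1)$. By (4.3), $y^0-y^k\notin\operatorname{cl}D^L$. Hence $y^0\notin\operatorname{Min}(F,D^K)+\operatorname{cl}D^L$ by (4.2). ∎

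In particular, both constants in Theorem 2 are optimal for every $m$, already for linear problems. The next example shows that this theorem cannot be obtained by minimizing strictly $D^K$-monotone functionals.

**Example 2.** Let $\ell\geq4$, $y^0:=0$ and $y^i:=y^{i-1}-(\ell e^i-\mathbf 1)$ for $i=1,\dots,\ell$. Then $y^\ell=y^0$. Let $S$ be the unit disc in $\mathbb R^2$, and let $x^1,\dots,x^\ell$ be distinct points on its boundary. For large $c$, the convex functions

$$f_j(x):=\max_{1\le i\le\ell}\big(y^i_j+c\,((x^i)^Tx-1)\big)$$

satisfy $f(x^i)=y^i$. For $K<\ell-1$, a strictly $D^K$-monotone functional $\phi$ on $F$ would fulfil $\phi(y^0)>\dots>\phi(y^\ell)=\phi(y^0)$. So no such functional exists, although $\operatorname{Min}(F,D^2)\neq\emptyset$.

Neither convexity of the criteria nor boundedness of $S$ can be dropped.

**Example 3.** (a) Let $f$ map $S=[0,1]$ continuously onto the closed polygon through the points $y^0,\dots,y^\ell$ of Example 2. From each point, one can move forward along an edge. Hence $\operatorname{Min}(F,D^K)=\emptyset$ for all $K<\ell-1$, though $h(S)=2$.

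(b) For $S=\mathbb R$, $R>1$ and $f(x)=(x,-Rx)^T$, we have $\operatorname{GMin}(F)=F$, but $\operatorname{Min}(F,D^K)=\emptyset$ for all $K<R$.

## 5. Proper Efficiency for Infinitely Many Criteria

Let $T$ be an infinite set, and let $\ell^\infty(T)$ be the space of bounded functions on $T$ with the supremum norm. $\operatorname{Min}(F)$ denotes the efficient point set w.r.t. the pointwise order. We keep Geoffrion's original definition, with one constant for all criteria.

**Definition 2.** A point $y\in F\subseteq\ell^\infty(T)$ belongs to $\operatorname{GMin}(F)$ iff there is some $K>0$ such that, whenever $y'\in F$ and $y'_t<y_t$, some $s\in T$ satisfies $y_t-y'_t\le K(y'_s-y_s)$.

Winkler [15] investigated Geoffrion's notion in a space of continuous functions. Engau [5] showed that its usual characterizations by scalarization fail for infinitely many criteria, and he therefore weakened the definition. Under (H$_m$), existence and density hold for convex criteria without any weakening.

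Put $D^K:=\{v\in\ell^\infty(T)\mid\sup v+K\inf v>0\}$. The description of $\operatorname{cl}D^K$ and the equivalence (2.1) remain valid with suprema and infima. A point of $\operatorname{Min}(F,D^K)$ satisfies Definition 2 with every constant greater than $K$. Hence

$$\operatorname{GMin}(F)=\bigcup_{K>0}\operatorname{Min}(F,D^K)\subseteq\operatorname{Min}(F).$$

**Theorem 4.** *Assume* (H$_m$), *and let $f:\mathbb R^N\to\ell^\infty(T)$ have convex components $f_t$. Put $F:=f(S)$.*

*(a) Inclusion (4.1) holds for $K\geq m$ and $L=\frac{K+1}{m}-1$. In particular, $\operatorname{Min}(F,D^m)\neq\emptyset$.*

*(b) For each $z\in F$ and $K\ge m$, there is some $y\in\operatorname{Min}(F,D^K)$ with*

$$y_t\le z_t+\frac{m}{K+1-m}\operatorname{diam}F\qquad\forall t\in T.$$

*(c) $\operatorname{GMin}(F)$ is nonempty and dense in $\operatorname{Min}(F)$ w.r.t. the norm.*

*Proof.* A pointwise bounded family of finite-valued convex functions on $\mathbb R^N$ is equi-Lipschitz on compact sets [11, Theorem 10.6]. Thus $F$ is compact.

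(a) Fix $z\in F$. For $t\in T$, let $Q_t$ be the closed set of all $y\in F$ with

$$L(y_t-z_t)\le\sup(z-y)\qquad\text{and}\qquad y_t-y_t'\le K\sup(y'-y)\quad\forall y'\in F.$$

Let $J\subseteq T$ be finite with $|J|\geq2$. Theorem 2, applied to $(f_t)_{t\in J}$, gives a point of $\bigcap_{t\in J}Q_t$, because maxima over $J$ do not exceed suprema over $T$. By compactness, there is some $y\in\bigcap_{t\in T}Q_t$. Taking suprema over $t$, we get $z-y\in\operatorname{cl}D^L$ and $y\in\operatorname{Min}(F,D^K)$.

(b) For this point $y$, we have $L(y_t-z_t)\le\operatorname{diam}F$ for all $t\in T$.

(c) Nonemptiness follows from (a). Let $z\in\operatorname{Min}(F)$, and choose $y^K\in\operatorname{GMin}(F)$ by (b) for $K=m,m+1,\dots$. A subsequence converges to some $y\in F$ with $y_t\le z_t$ for all $t$. Since $z$ is efficient, $y=z$. ∎

With infinitely many variables, Theorem 4 fails even for a linear map on a compact convex set.

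**Example 4.** For $k\geq1$, let $F_k\subseteq\mathbb R^{k+1}$ be the simplex from Example 1 with $n=0$ and $d=R=k$, scaled so that it lies in $[-\frac1k,\frac1k]^{k+1}$. Then $F:=\prod_kF_k$ is a compact convex subset of $\ell^\infty(T)$ for $T:=\{(k,j)\mid k\geq1,\ 1\le j\le k+1\}$.

Take any $y\in F$ and any $k$. By Example 1, a change in the $k$-th factor alone gives some $y'\in F$ and $t>0$ with $\sup(y-y')=kt$ and $\sup(y'-y)=t$. Hence $\operatorname{GMin}(F)=\emptyset$.
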